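# Mind the noise: A short proof that overfitting with moderate Sobolev norm is inconsistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, a function that fits noisy data below the noise level can only generalize if it is very rough. Haas, Holzmüller, von Luxburg and Steinwart (2023) made this precise: the excess risk of such a function stays above a constant whenever its Sobolev norm is comparable to that of the minimum-norm interpolant. Earlier proofs of such statements select many well-separated training points and add up the errors made near them. We give a proof that needs no such selection. Overfitting forces the error function to correlate with the noise, and one Cauchy–Schwarz inequality turns this correlation into a lower bound on the risk. The only other tools are Chebyshev's inequality and the Sobolev embedding and extension theorems. We recover the full theorem, including fractional smoothness, Lipschitz domains, failure probability $O(1/n)$ and uniformity in the bandwidth.

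## 1 Introduction

Interpolating noisy labels can be harmless in high dimension, but for common kernels in fixed dimension it is not (Rakhlin and Zhai, 2019; Buchholz, 2022). The main inconsistency theorem of Haas et al. (2023, Theorem 1) shows that this failure requires neither exact interpolation nor exact norm minimization. It is enough that the training error lies a constant fraction below the noise variance and that the norm is within a constant factor of the smallest interpolating norm.

Their proof modifies that of Buchholz (2022), which relies on spectral bounds for random kernel matrices. They add a concentration result for order statistics of the noise, to find many points with a large error, and a martingale argument, to find many well-separated points among those.

In this paper, we prove the same theorem from two variance computations.

- The first bounds the correlation between the noise and all functions in the Sobolev space at once. It replaces the order statistics, the separated subsets and the local estimates around training points.
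- The second bounds the norm of an interpolant made of bumps. Nearest-neighbor distances enter only through a sum over pairs, so we need neither their joint distribution nor any eigenvalue bounds.

The complete proof is Appendix A. It uses no result from the overfitting literature. Appendices B and C are independent additions, which derive the bandwidth-uniform version and the in-expectation theorem of Haas et al. from the same tools. We do not revisit their consistency results for spiky-smooth kernels.

## 2 Setup and prerequisites

**Notation.** The dimension $d$ and the smoothness $s>d/2$ are fixed, and
$$\beta:=2s/d>1 .$$
We write $\|\cdot\|_P$ for the norm of $L_2(P_X)$ and $\|\cdot\|_2$ for that of $L_2(\mathbb R^d)$. Unless stated otherwise, $a\lesssim b$ means $a\le Cb$, where $C$ depends only on $d$, $s$, the domain, the kernel and the bounds on the density of $P_X$.

**Regression setup.** We observe i.i.d. pairs $(x_1,y_1),\dots,(x_n,y_n)$ from a distribution $P$ with input marginal $P_X$ and target function $f^*(x)=\mathbb E[y\mid x]$. For the risk $R_P(f)=\mathbb E(y-f(x))^2$, the excess risk is
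$$R_P(f)-R_P(f^*)=\|f-f^*\|_P^2 .$$

**Kernel estimators.** Let $k$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$ and kernel matrix $K=(k(x_i,x_j))_{i,j}$. Gradient flow up to time $t\in[0,\infty]$ with ridge parameter $\rho\ge0$ produces
$$f_{t,\rho}(x)=k(x,X)\bigl(I-e^{-\frac{2t}{n}(K+n\rho I)}\bigr)(K+n\rho I)^{-1}y ,$$
where $k(x,X)=(k(x,x_i))_i$ is a row vector and $y=(y_i)_i$. In our settings the inputs are almost surely distinct and $\mathcal H$ can interpolate any values at them, so $K$ is invertible. Then $f_{\infty,0}$ is the interpolant of least $\mathcal H$-norm.

**Sobolev spaces.** We norm $H^s(\mathbb R^d)$ by $\|v\|_{H^s}^2=\|v\|_2^2+|v|_s^2$. For integer $s$, we set $|v|_s^2=\sum_{|\alpha|=s}\|D^\alpha v\|_2^2$. Otherwise,
$$|v|_s^2=\sum_{|\alpha|=\lfloor s\rfloor}\iint\frac{|D^\alpha v(x)-D^\alpha v(x')|^2}{|x-x'|^{d+2(s-\lfloor s\rfloor)}}\,dx\,dx' .$$
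A change of variables gives, for $r>0$,
$$\|v(\cdot/r)\|_2^2=r^d\|v\|_2^2,\qquad |v(\cdot/r)|_s^2=r^{d-2s}|v|_s^2. \tag{1}$$
The space $H^s(\Omega)$ consists of the restrictions to $\Omega$, with the quotient norm. We use two classical facts.

- **(F1) Embedding.** For $s>d/2$, every $v\in H^s(\mathbb R^d)$ has a continuous version, and $\sup v^2\lesssim\|v\|_2^2+|v|_s^2$ (Adams and Fournier, 2003).
- **(F2) Extension.** A bounded Lipschitz domain $\Omega$ has a linear extension operator $E$ that is bounded both from $L_2(\Omega)$ to $L_2(\mathbb R^d)$ and from $H^s(\Omega)$ to $H^s(\mathbb R^d)$. See Stein (1970, Chapter VI) for integer $s$ and Rychkov (1999) for all $s$.

## 3 Related work

**Inconsistency results.** Rakhlin and Zhai (2019) treat interpolation with the Laplace kernel in odd dimensions, and Buchholz (2022) treats $d/2<s<3d/4$. The closest recent work is by Karhadkar et al. (2026), who give a direct geometric proof for approximately norm-minimizing functions in $L_p$-Sobolev spaces. They allow general $p$ and general losses, but require exact interpolation and integer smoothness. Their argument still selects a noisy, separated subset and controls the oscillation near its points. For broader classes of kernels, Li et al. (2024) and Yang (2025) bound the $L_2$-error of interpolation from below by $n^{-\epsilon}$ for every $\epsilon>0$.

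**Bump interpolants.** Bounding the minimum norm through bumps at the nearest-neighbor scale goes back to Rakhlin and Zhai (2019), and Karhadkar et al. (2026) use it too. Rakhlin and Zhai also apply Chebyshev's inequality, after a long analysis of the covariances of inverse nearest-neighbor distances. Our sum over pairs removes that analysis. The distinction between small and large bandwidths in Appendix B is also theirs.

**Correlation with the noise.** The observation that a fit below the noise level must correlate with the noise is the starting point of the law of robustness of Bubeck and Sellke (2021). Lemma A.3 is an elementary second-moment form of the localized complexity bound for kernel classes (Mendelson, 2002; Bartlett et al., 2005). More et al. (2026) use $L_2$-localized complexities of Lipschitz classes in connection with the law of robustness. Our contribution is to show that these ideas replace the geometric part of the inconsistency proof.

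## 4 Inconsistency of overfitting with Sobolev kernels

### 4.1 Overfitting estimators with moderate norm

We work under the assumptions of Haas et al. (2023) and keep their labels.

**Assumptions on the data.**

- **(D1)** The set $\Omega\subseteq\mathbb R^d$ is a bounded open Lipschitz domain, and $P_X$ has a density on $\Omega$ that is bounded above and away from zero. The labels are $y_i=f^*(x_i)+\varepsilon_i$ with $f^*\in C_c^\infty(\Omega)\setminus\{0\}$. The $\varepsilon_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are independent of each other and of the inputs.

**Assumptions on the kernel.**

- **(K)** We have $\mathcal H=H^s$ with equivalent norms, where $d/2<s<3d/4$.

The proof applies whether $H^s$ is taken over $\Omega$ or over $\mathbb R^d$.

**Theorem 1 (Overfitting with moderate norm is inconsistent; Haas et al., 2023, Theorem 1).** *Assume (D1) and (K), and fix $c_{\rm fit}\in(0,1]$ and $C_{\rm norm}>0$. There are $c>0$ and $n_0$ such that for $n\ge n_0$, with probability $1-O(1/n)$, all $f\in\mathcal H$ with*

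- **(O)** $\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2\le(1-c_{\rm fit})\sigma^2$,
- **(N)** $\|f\|_{\mathcal H}\le C_{\rm norm}\|f_{\infty,0}\|_{\mathcal H}$

*satisfy*
$$R_P(f)-R_P(f^*)\ge c\,\sigma^2 .$$
*The constant $c$ depends neither on $\sigma$ nor on $f^*$.*

**Proof idea.** Put $u=f-f^*$. Expanding the square in (O) gives $\frac1n\sum_i\varepsilon_iu(x_i)\ge c_{\rm fit}\sigma^2/4$. For any fixed $M\ge1$, Cauchy–Schwarz in a suitable norm gives
$$\Bigl(\frac1n\sum_i\varepsilon_iu(x_i)\Bigr)^2\lesssim\sigma^2\Bigl(M\|u\|_P^2+M^{1-\beta}\,\frac{\|u\|_{\mathcal H}^2}{n^{\beta}}\Bigr).$$
By (N), the fraction on the right is bounded. Since $\beta>1$, the second term is negligible for a large constant $M$, so the first term cannot be small. Appendix A contains the details.

**Remark 2 (Constants and smoothness).** The proof gives
$$c\gtrsim c_{\rm fit}^{4s/(2s-d)}(1+C_{\rm norm})^{-2d/(2s-d)}.$$
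The exponent of $C_{\rm norm}$ agrees with the one that Karhadkar et al. (2026) obtain for interpolants. The condition $s<3d/4$ is used only once, to make $|z|^{d-2s}$ square integrable near the origin.

### 4.2 Adapting the bandwidth

Tuning the bandwidth does not help, even if the choice depends on the data.

**Theorem 3 (Uniformity in the bandwidth; Haas et al., 2023, Theorem D.1).** *Assume (D1), and fix $c_{\rm fit}\in(0,1]$ and $C_{\rm norm}>0$. Let $k_\gamma(x,x')=\gamma^{-d}q((x-x')/\gamma)$, where $k_1$ satisfies (K) on $\mathbb R^d$. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ with probability $1-O(1/n)$. For all $\gamma\in(0,1)$, every $f$ that satisfies (O) and (N) for the kernel $k_\gamma$ has excess risk at least $c$.*

**Proof idea.** If $\gamma$ is much smaller than $n^{-1/d}$, then (N) makes $f$ too small in $L_2$ to approximate $f^*$. Otherwise the argument for Theorem 1 applies. See Appendix B.

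### 4.3 Arbitrary smoothness and heteroscedastic noise

The estimators $f_{t,\rho}$ are linear in the labels, so we can study one label at a time. Haas et al. (2023, Theorem 6) prove the next statement for dot-product kernels on the sphere by spectral methods, and raise the question of other domains.

**Theorem 4 (Inconsistency in expectation).** *Let $\Omega$ be a bounded open Lipschitz domain in $\mathbb R^d$ or the sphere $\mathbb S^d$, and let $\mathcal H=H^s(\Omega)$ with equivalent norms, $s>d/2$. Suppose that $P_X$ has a density bounded above and away from zero, and that $\sigma^2\le\operatorname{Var}(y\mid x)<\infty$ almost surely. For every $C>0$ there is $c>0$, independent of $\sigma$, such that*
$$\mathbb E\,\|f_{t,\rho}-f^*\|_P^2\ge c\,\sigma^2$$
*for all $n\ge1$, $t\in[C^{-1}n^\beta,\infty]$ and $\rho\in[0,Cn^{-\beta}]$.*

**Proof idea.** The response of the estimator to the label of an isolated point has constant height there and moderate norm. It therefore contributes at least of order $\sigma^2/n$ to the variance. See Appendix C.

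## 5 Conclusion

Theorem 1 comes down to comparing two norms. To overfit with vanishing excess risk, a function needs a norm of larger order than $n^{s/d}$. To interpolate, a norm of order $n^{s/d}$ is enough when $s<3d/4$. Each of these facts follows from a second moment.

**Future work.** Our constants depend on the dimension through (F1), (F2) and the norm of a bump function. Tracking them could show how fast the lower bound weakens as $d$ grows.

## Appendix A: Proof of Theorem 1

We first prove the theorem with an explicit norm bound in place of (N). The three lemmas we need are proved in Section A.1.

**Proposition A.1 (Overfitting with norm of order $n^{s/d}$).** *Assume (D1), and let $\mathcal H=H^s$ with equivalent norms, $s>d/2$. For $c_{\rm fit}\in(0,1]$ and $B\ge1$ there is $c>0$, independent of $n$, $\sigma$ and $f^*$, with the following property. With probability at least $1-13/(c_{\rm fit}^2n)$, every $f\in\mathcal H$ with (O) and $\|f-f^*\|_{\mathcal H}^2\le B\sigma^2n^\beta$ satisfies $\|f-f^*\|_P^2\ge c\sigma^2$.*

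*Proof.* Write $u=f-f^*$.

**Step 1: Overfitting forces correlation with the noise.** By Chebyshev's inequality, $\frac1n\sum_i\varepsilon_i^2\ge(1-c_{\rm fit}/2)\sigma^2$ outside an event of probability at most $8/(c_{\rm fit}^2n)$. Since
$$(f(x_i)-y_i)^2=(u(x_i)-\varepsilon_i)^2\ge\varepsilon_i^2-2\varepsilon_iu(x_i),$$
condition (O) then implies
$$\frac1n\sum_i\varepsilon_iu(x_i)\ge\frac{c_{\rm fit}\sigma^2}{4}. \tag{A.1}$$

**Step 2: Correlation forces excess risk.** With $A\ge1$ from Lemma A.2, define $M\ge1$ by $ABM^{1-\beta}=c_{\rm fit}^2/64$. Apply Lemma A.3 with $m=Mn$. Outside a further event of probability at most $5/n$, it combines with (A.1) to give
$$\frac{c_{\rm fit}^2\sigma^2}{32}\le M\|u\|_P^2+AM^{1-\beta}n^{-\beta}\|u\|_{\mathcal H}^2\le M\|u\|_P^2+\frac{c_{\rm fit}^2\sigma^2}{64}.$$
Neither exceptional event depends on $f$. The claim follows with $c=c_{\rm fit}^2/(64M)$. ∎

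*Proof of Theorem 1.* Work on the event of Lemma A.4, with the radii $r_i\le1$ defined there. Lemma A.2(ii) provides $g$ with $g(x_i)=\varepsilon_i$ and
$$\|g\|_{\mathcal H}^2\lesssim\sum_i\varepsilon_i^2r_i^{d-2s}\lesssim\sigma^2n^\beta .$$
Since $f^*+g$ interpolates the data, (N) implies
$$\|f-f^*\|_{\mathcal H}\le C_{\rm norm}\|f^*+g\|_{\mathcal H}+\|f^*\|_{\mathcal H}.$$
Choose $n_0\ge2$ with $\|f^*\|_{\mathcal H}^2\le\sigma^2n_0^\beta$. For $n\ge n_0$, we obtain $\|f-f^*\|_{\mathcal H}^2\le B\sigma^2n^\beta$ with a constant $1\le B\lesssim(1+C_{\rm norm})^2$. Proposition A.1 finishes the proof. ∎

### A.1 Auxiliary results for the proof of Theorem 1

Lemmas A.2 and A.3 hold for every $s>d/2$.

**Lemma A.2 (Two consequences of scaling).**

*(i) There is a constant $1\le A\lesssim1$ such that for all $m>0$ and $u\in\mathcal H$,*
$$\sup_\Omega u^2\le m\|u\|_{(m)}^2,\qquad\text{where}\quad\|u\|_{(m)}^2:=\|u\|_P^2+Am^{-\beta}\|u\|_{\mathcal H}^2 .$$

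*(ii) For values $z_i\in\mathbb R$ and radii $0<r_i\le\min_{j\ne i}|x_i-x_j|$, there is $g\in C_c^\infty(\mathbb R^d)$ with $g(x_i)=z_i$ for all $i$ and*
$$\|g\|_2^2\lesssim\sum_iz_i^2r_i^d,\qquad|g|_s^2\lesssim\sum_iz_i^2r_i^{d-2s}.$$

*Proof.* (i) For $h>0$, apply (F1) to $x\mapsto(Eu)(hx)$. By (1), (F2) and the lower bound on the density, there is a constant $C_0\ge1$ with
$$\sup_\Omega u^2\le C_0h^{-d}\bigl(\|u\|_P^2+h^{2s}\|u\|_{\mathcal H}^2\bigr).$$
Take $h=(C_0/m)^{1/d}$ and $A=C_0^\beta$.

(ii) Fix a smooth $\psi$ with $\psi(0)=1$ and support in $\{|x|<1/2\}$. The functions $g_i=z_i\psi((\cdot-x_i)/r_i)$ have disjoint supports, so $g=\sum_ig_i$ takes the required values and $\|g\|_2^2=\sum_i\|g_i\|_2^2$. Moreover,
$$|g|_s^2\le2\sum_i|g_i|_s^2 .$$
This is immediate for integer $s$. For fractional $s$, it holds because for each pair $(x,x')$ at most two of the differences $D^\alpha g_i(x)-D^\alpha g_i(x')$ are nonzero. Now use (1). ∎

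**Lemma A.3 (Uniform bound on the correlation with the noise).** *Fix $m\ge n$. With probability at least $1-5/n$,*
$$\Bigl(\sum_i\varepsilon_iu(x_i)\Bigr)^2\le2\sigma^2nm\,\|u\|_{(m)}^2\qquad\text{for all }u\in\mathcal H .$$

*Proof.* The norm $\|\cdot\|_{(m)}$ is an equivalent Hilbert norm on $\mathcal H$. Let $G$ be its reproducing kernel. By Lemma A.2(i), evaluation at $x\in\Omega$ has norm at most $\sqrt m$, so
$$\|G(x,\cdot)\|_P^2\le\|G(x,\cdot)\|_{(m)}^2=G(x,x)\le m. \tag{A.2}$$
By Cauchy–Schwarz, $(\sum_i\varepsilon_iu(x_i))^2\le Q\|u\|_{(m)}^2$ for all $u$, where
$$Q:=\Bigl\|\sum_i\varepsilon_iG(x_i,\cdot)\Bigr\|_{(m)}^2=\sum_i\varepsilon_i^2G(x_i,x_i)+\sum_{i<j}2\varepsilon_i\varepsilon_jG(x_i,x_j).$$
The summands are pairwise uncorrelated. Indeed, the diagonal ones are independent, the others are centered, and every other product of two distinct summands contains some $\varepsilon_l$ exactly once. Hence (A.2) gives
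$$\mathbb EQ\le\sigma^2nm,\qquad\operatorname{Var}Q\le n\cdot3\sigma^4m^2+\binom n2\cdot4\sigma^4m\le5\sigma^4nm^2 .$$
By Chebyshev's inequality, $Q>2\sigma^2nm$ has probability at most $5/n$. ∎

**Lemma A.4 (Nearest-neighbor sum).** *Let $d/2<s<3d/4$, $n\ge2$ and $r_i=\min\{n^{-1/d},\min_{j\ne i}|x_i-x_j|\}$. With probability $1-O(1/n)$,*
$$\sum_i(\sigma^2+\varepsilon_i^2)\,r_i^{d-2s}\lesssim\sigma^2n^\beta .$$

*Proof.* **Step 1: Passing to pairs.** For $i\ne j$, let
$$W_{ij}=\frac1{n-1}+w\bigl(n^{1/d}(x_i-x_j)\bigr),\qquad w(z)=|z|^{d-2s}\,\mathbf 1_{|z|<1}.$$
The number $n^{1-\beta}r_i^{d-2s}=(n^{1/d}r_i)^{d-2s}$ equals either $1$ or the $w$-term of the nearest neighbor of $x_i$. In both cases it is at most $\sum_{j\ne i}W_{ij}$. It therefore suffices to show that, with probability $1-O(1/n)$,
$$S:=\sum_{i\ne j}(1+\varepsilon_i^2/\sigma^2)\,W_{ij}\lesssim n .$$

**Step 2: Two moments.** Both $w$ and $w^2$ are integrable, because $2(2s-d)<d$. The upper bound on the density and a change of variables give
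$$\mathbb E[W_{ij}\mid x_i]\lesssim1/n,\qquad\mathbb E[W_{ij}^2\mid x_i]\lesssim1/n .$$
Thus $\mathbb ES\lesssim n$. Summands of $S$ with disjoint index pairs are independent. Any other two have covariance at most $6\,\mathbb E[W_{ij}W_{i'j'}]$, since they are nonnegative and $\mathbb E(1+\varepsilon_i^2/\sigma^2)^2=6$. Using $W_{ij}=W_{ji}$, we count these terms.

- There are $O(n^2)$ terms with $\{i,j\}=\{i',j'\}$, and each is $O(1/n)$.
- There are $O(n^3)$ terms with exactly one shared index. Given the shared point, the two factors are independent, so each term is $O(1/n^2)$.

Hence $\operatorname{Var}S\lesssim n$. By Chebyshev's inequality, $S\le\mathbb ES+n$ with probability $1-O(1/n)$. ∎

## Appendix B: Proof of Theorem 3

Here, constants may also depend on $f^*$, $\sigma$ and $C_{\rm norm}$, but not on $n$ or $\gamma$. By (1), the RKHS $\mathcal H_\gamma$ of $k_\gamma$ satisfies
$$\|f\|_{\mathcal H_\gamma}^2=\gamma^d\|f(\gamma\,\cdot)\|_{\mathcal H_1}^2\asymp\|f\|_2^2+\gamma^{2s}|f|_s^2 .$$

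**Step 1: Norm bound.** On the event of Lemma A.4 we have $\sum_iy_i^2r_i^{d-2s}\lesssim n^\beta$, because $f^*$ is bounded. Let $\theta=\min\{1,\gamma n^{1/d}\}$, so that $\theta r_i\le\gamma$. Apply Lemma A.2(ii) with values $y_i$ and radii $\theta r_i$. Comparing with this interpolant, every $f$ with (N) satisfies
$$\|f\|_2^2+\gamma^{2s}|f|_s^2\lesssim\gamma^{2s}\sum_iy_i^2(\theta r_i)^{d-2s}\lesssim\gamma^{2s}\theta^{d-2s}n^\beta. \tag{B.1}$$

**Step 2: Small bandwidths.** For $\theta<1$, the right-hand side of (B.1) equals $\theta^d$. Since $\|f\|_P\lesssim\|f\|_2$, there is a constant $\theta_0\in(0,1)$ such that $\theta<\theta_0$ implies $\|f\|_P\le\frac12\|f^*\|_P$. The excess risk is then at least $\frac14\|f^*\|_P^2>0$.

**Step 3: All other bandwidths.** For $\theta\ge\theta_0$, dividing (B.1) by $\gamma^{2s}\le1$ gives $\|f\|_{\mathcal H_1}^2\lesssim n^\beta$. Hence $\|f-f^*\|_{\mathcal H_1}^2\le B\sigma^2n^\beta$ with $B$ independent of $n$ and $\gamma$, and Proposition A.1 applies to the kernel $k_1$. None of the events we used depends on $\gamma$. ∎

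## Appendix C: Proof of Theorem 4

**Step 0: Preparation.** We need Lemma A.2(i) and a single bump. Precisely, for $x\in\Omega$ and small $r>0$, we need a function that equals $1$ at $x$, vanishes at distance $r$ or more from $x$, and has squared $\mathcal H$-norm $\lesssim r^{d-2s}$. On a domain, (1) provides it.

On the sphere, the $H^s$-norm is defined through a finite smooth atlas and a partition of unity. The proof of Lemma A.2(i) applies with the finitely many localized pieces of $u$ in place of $Eu$. The bump is obtained by rescaling $\psi$ in a chart, since smooth cutoffs and coordinate changes act boundedly on $H^s$. The constants are uniform in $x$ by compactness.

**Step 1: The response to one label.** Write $f_{t,\rho}=\sum_iy_iu_i$, where
$$u_i=k(\cdot,X)K^{-1}\varphi(K)e_i,\qquad\varphi(\lambda)=\frac{\lambda}{\lambda+n\rho}\bigl(1-e^{-2t(\lambda+n\rho)/n}\bigr),$$
and $e_i$ is the $i$-th unit vector. The labels are independent given the inputs, so dropping the squared bias gives
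$$\mathbb E\|f_{t,\rho}-f^*\|_P^2\ge\sigma^2\sum_i\mathbb E\|u_i\|_P^2. \tag{C.1}$$
Let $\tau=n\rho+n/(2t)\le2Cn^{1-\beta}$. From $1-e^{-z}\ge z/(1+z)$ we get
$$(1+\tau/\lambda)^{-1}\le\varphi(\lambda)\le1 .$$
Put $b_i=(K^{-1})_{ii}$, the least squared $\mathcal H$-norm of a function that interpolates $e_i$. Then
$$\|u_i\|_{\mathcal H}^2=\bigl(\varphi(K)^2K^{-1}\bigr)_{ii}\le b_i,\qquad u_i(x_i)=\varphi(K)_{ii}\ge\frac1{1+\tau b_i}.$$
The last step is Jensen's inequality for the convex function $z\mapsto(1+\tau z)^{-1}$, applied in an eigenbasis of $K$.

**Step 2: Isolated points.** For a small constant $\kappa>0$, a union bound shows that with probability at least $1/2$ no other input lies within distance $\kappa n^{-1/d}$ of $x_i$. On this event, the bump from Step 0 gives $b_i\le Bn^{\beta-1}$ for a constant $B$. Hence $u_i(x_i)\ge a:=(1+2CB)^{-1}$.

Define $M$ by $ABM^{1-\beta}=a^2/2$. Lemma A.2(i) with $m=Mn$ yields
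$$a^2\le Mn\|u_i\|_P^2+a^2/2 .$$
Therefore $\mathbb E\|u_i\|_P^2\ge a^2/(4Mn)$ for every $i$, and (C.1) proves the theorem with $c=a^2/(4M)$. ∎
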